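# Inverse Bin-Packing Number Problems against Near-Optimal Algorithms: Hardness and Exact Solution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverse bin-packing number problem against an algorithm $A$ asks for the smallest $L_1$-perturbation of integer item sizes after which $A$ uses at most $K$ bins of capacity $B$. It is known to be polynomially solvable for Next Fit, whose approximation ratio is 2. We ask how accurate $A$ can be if its inverse problem is to remain tractable. We construct an algorithm that runs in expected polynomial time and exceeds the optimum by only $O(\log B)$ bins. Its inverse problem can be solved exactly, in time polynomial in the number of items and $\log B$. If *exactly* $K$ bins are prescribed, the inverse problem is NP-hard against every algorithm with additive error $O(B^c\,\mathrm{OPT}^{1-\delta})$, for constants $c,\delta>0$. For each fixed $\varepsilon>0$, however, some algorithm with guarantee $(1+\varepsilon)\mathrm{OPT}+1$ makes both variants polynomially solvable.

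Keywords: Inverse Optimization, Bin-Packing Problem, Additive Approximation, Integer Rounding, Hardness

## 1. INTRODUCTION

Suppose that a list of items has to go into $K$ bins, and that the packing is produced by a fixed algorithm. If the algorithm asks for too many bins, the item sizes must be changed. A good packing of the new items is of no help unless the algorithm finds one, so the change has to be chosen with the algorithm in mind.

Such questions belong to inverse optimization (Ahuja and Orlin, 2001; Heuberger, 2004). Inverse problems against a specified algorithm were considered for stable sets and traveling salesman tours in (Chung and Demange, 2008, 2012). Chung (2012) introduced the *inverse bin-packing number problem* (IBPN), which asks for the smallest perturbation that makes $K$ bins sufficient; see also (Chung and Park, 2015). The 2012 paper proves IBPN NP-hard and solves its $L_1$ variant against Next Fit in polynomial time. We know of no algorithm with ratio below 2 for which this variant has been solved. Yet far more accurate algorithms exist. The additive error is $O(\log^2\mathrm{OPT})$ in (Karmarkar and Karp, 1982) and $O(\log \mathrm{OPT})$ in (Hoberg and Rothvoss, 2017), although it cannot be made constant unless P = NP (OpenAI, 2026; Doron-Arad, 2026).

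We ask how much of this accuracy is compatible with a tractable inverse problem. Given an integer capacity $B\ge2$, a *size vector* is an element of $\{1,\dots,B\}^n$. Let $\beta(w)$ be the minimum number of bins for the size vector $w$. Let $\lambda_A(w)$ be the number of nonempty bins returned by an algorithm $A$, which we require to be determined by the input. Given $w$, $B$ and $K$, the problem $\mathrm{IBPN}_A$ is to find a size vector $w'$ with $\lambda_A(w')\le K$ that minimizes $\|w-w'\|_1$, or to report that none exists. Its *exact variant* $\mathrm{EIBPN}_A$ requires $\lambda_A(w')=K$. "Polynomial" means polynomial in $n$ and $\log B$.

The two variants have different answers.

- There is an algorithm $A^*$, running in expected polynomial time, such that $\lambda_{A^*}\le\beta+O(\log B)$ and $\mathrm{IBPN}_{A^*}$ is polynomially solvable (Proposition 5). This is the main result. Its error has the same order, in terms of $B$, as that of Hoberg and Rothvoss.
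- $\mathrm{EIBPN}_A$ is NP-hard for every algorithm with error $O(B^c\beta^{1-\delta})$, where $c,\delta>0$ are constants (Proposition 1).
- For every fixed $\varepsilon>0$, some polynomial-time algorithm with $\lambda_A\le(1+\varepsilon)\beta+1$ makes both variants polynomially solvable (Proposition 2).

Our algorithms are designed for this purpose. They may open spare bins so that their bin count has a regular structure. The positive results do not apply to the existing algorithms as they stand.

The main obstacle is integrality. If the bin count is read off a linear relaxation, the inverse problem asks for a nearest *integer* point of a polyhedron. We enlarge the polyhedron by a polymatroid, at a cost of $\lceil\log_2B\rceil$ bins. After this enlargement, the integer distance is always the fractional distance rounded up. To solve the relaxation exactly when $B$ is large, we penalize numbers with many binary ones. This device is adapted from the auction mechanism of Dobzinski and Dughmi (2013). Propositions 1 and 2 also have an analogue in auctions, where exact optimization over a restricted range gives an approximation scheme but not a fully polynomial one (Dobzinski and Nisan, 2010).

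Section 2 proves the hardness result and Section 3 treats the approximation scheme. Section 4, which can be read independently, constructs $A^*$. Open questions are listed in Section 5.

## 2. HARDNESS RESULTS OF THE EXACT VARIANT

We fix an algorithm $A$, with no assumption on its running time, and consider the following decision problem.

**Definition 1:** Decision version of $\mathrm{EIBPN}_A$

*Instance:* A capacity $B$, a size vector $w$, and nonnegative integers $K$ and $H$.

*Question:* Does some size vector $w'$ satisfy $\|w-w'\|_1\le H$ and $\lambda_A(w')=K$?

**Proposition 1:** *Suppose that $\lambda_A(w)\le\beta(w)+cB^c\beta(w)^{1-\delta}$ on all inputs, for constants $c,\delta>0$. Then $\mathrm{EIBPN}_A$ is NP-hard under Turing reductions, even when $B\le n$.*

**Proof:** We may assume $\delta<1$. We reduce from ONE-IN-THREE 3SAT without negations (Garey and Johnson, 1979, problem LO4). We are given $m$ three-element sets, called triples, which cover a ground set of $d$ elements. The question is whether there is a *transversal*, that is, a set meeting every triple exactly once.

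*Construction.* Assign positive integers $a_v$ to the elements so that different multisets of six elements have different sums. A greedy choice has to avoid at most $6d^{11}$ values at each step, so the $a_v$ are polynomially bounded. Put $U=20\max_v a_v$ and $\Gamma=17U$. Define the *lengths* of an element $v$ and a triple $e$ by

$$\ell(v)=3U+2a_v,\qquad \ell(e)=4U-\sum_{v\in e}a_v .$$

A multiset of elements and triples has total length $\Gamma$ if and only if it consists of two copies of one triple and the three elements of that triple. The "if" part is immediate. Conversely, such a multiset has at most five members, so the terms $a_v$ contribute less than $U$ in absolute value. If it has $i$ elements and $j$ triples, then $3i+4j=17$, whence $i=3$ and $j=2$. By the choice of the $a_v$, the multiset union of the two triples consists of the three elements, each taken twice. The two triples therefore coincide and consist of these elements.

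Set
$$\rho=16m,\qquad R=\rho\Gamma,\qquad \tau=16mR^2,\qquad B=\tau(R+1).$$
Let $M\ge B$ be a multiple of $16R$ such that
$$cB^c(2mM)^{1-\delta}<\frac{M}{16R}.\tag{1}$$
Since $R$ and $B$ do not depend on $M$, we can take $M$ polynomial in $m$. The instance contains:

- $2M$ items of size $\rho\tau\ell(e)$ for each triple $e$;
- $M\deg(v)$ items of size $\rho\tau\ell(v)$ for each element $v$ lying in $\deg(v)$ triples;
- $2mM$ *fillers* of size $\tau$, to which we give length 0.

The total length of the items is $mM\Gamma$. Finally, put
$$H=mM,\qquad K_0=mM+\Big(2m-\frac3{16}\Big)\frac MR,\qquad K_1=K_0+\frac{M}{16R}.$$

*Case 1: a transversal exists.* Increase by one the size of every item belonging to an element of the transversal. This costs exactly $H$. Consider a packing of the new items into $mM+\Delta$ bins. Each bin has total length $\Gamma-j$ for some integer $j\ge0$, and these deficits $j$ add up to $\Delta\Gamma$.

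A bin with $j=0$ contains an increased item, so it has no room for a filler. A bin with $j\ge1$ holds at most $\rho j+1\le(\rho+1)j$ fillers. Hence
$$\Delta\ge\frac{2mM}{(\rho+1)\Gamma}\ge\Big(1-\frac1\rho\Big)\frac{2mM}{R}=\Big(2m-\frac18\Big)\frac MR .$$
The perturbed vector $w'$ thus satisfies $\lambda_A(w')\ge\beta(w')\ge K_1$.

*Case 2: no transversal exists.* Take any size vector $w'$ with $\|w-w'\|_1\le H$, and call item $i$ *raised* if $w'_i>w_i$. Let $\varphi_v$ and $\varphi_e$ be the fractions of raised items among those of $v$ and of $e$. At most $H$ items are raised, so
$$\sum_e\Big(2\varphi_e+\sum_{v\in e}\varphi_v\Big)\le m .$$

Let $\psi_e$ be the largest of $\varphi_e$ and the three numbers $\varphi_v$, $v\in e$. We claim that $\sum_e\psi_e\le m-\frac12$. Otherwise every $\psi_e$ exceeds $\frac12$, and each of the nonnegative numbers $2\varphi_e+\sum_{v\in e}\varphi_v-\psi_e$ is less than $\frac12$. Then $\psi_e$ is attained by an element of $e$, and the other two elements have $\varphi_v<\frac12$. This makes $\{v:\varphi_v>\frac12\}$ a transversal, a contradiction.

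Give each triple containing $v$ a share of $M$ items of $v$, with at most $\lceil\varphi_vM\rceil$ raised items in each share. For each triple $e$, fill $M$ bins, each with two items of $e$ and one item of each of its elements. Use the raised items first, so that they occupy at most $\lceil\psi_eM\rceil$ of these bins. Altogether, at least $M/2-m\ge M/4$ bins contain no raised item.

There are at least $mM$ unraised fillers. Put one into each of $M/4$ bins that have no raised item; these bins remain feasible. Place the remaining fillers in new bins, $R$ per bin.

Apart from those $M/4$ bins, each bin has spare room $\tau$ under the original sizes. Hence at most $H/\tau$ bins overflow under $w'$. Each of them contains at most $R$ items, and we give these items separate bins. It follows that
$$\beta(w')\le mM+\frac{2mM-M/4}{R}+\frac{RH}{\tau}=K_0 .$$
As $K_0\le2mM$, inequality (1) gives $\lambda_A(w')<K_1$.

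Consequently, a transversal exists if and only if the question of Definition 1 has a positive answer for some $K\in\{K_1,\dots,n\}$. ∎

The proof also works for the $L_p$-norm with finite $p\ge1$ and budget $H^{1/p}$. Indeed, $\|x\|_p^p\ge\|x\|_1$ for integer vectors, with equality for 0–1 vectors.

## 3. BOTH VARIANTS AGAINST AN APPROXIMATION SCHEME

A fixed relative error avoids the hardness of Section 2. For an integer $h\ge2$, let $A_h$ be the following version of the linear grouping algorithm of Fernandez de la Vega and Lueker (1981).

1. Sort the items by nonincreasing size. Put $V=\lceil\sum_iw_i/B\rceil$ and $q=\lceil V/h\rceil$. Call the first $\min\{n,h^2q\}$ items *large*.
2. Split the large items into $g\le h^2$ consecutive groups of $q$ items, the last possibly shorter. Round each large item up to the size of the first item of its group, called the *leader*.
3. Pack the rounded items optimally, into $k$ bins, by dynamic programming over multiplicity vectors.
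4. Add the other items greedily, using at most $k'=\max\{k,\lceil hV/(h-1)\rceil\}$ bins in total. Move items to new bins until exactly $\min\{n,k'\}$ bins are nonempty.

**Proposition 2:** *For every fixed $h\ge2$, the algorithm $A_h$ runs in polynomial time and satisfies $\lambda_{A_h}\le\frac h{h-1}\beta+1$. Both $\mathrm{IBPN}_{A_h}$ and $\mathrm{EIBPN}_{A_h}$ are polynomially solvable.*

**Proof:** An item that is not large has size at most $VB/(h^2q)\le B/h$. If it fitted into none of the $k'$ bins, their total load would exceed $k'(1-1/h)B\ge VB$. So Step 4 succeeds. Each rounded group after the first fits into the places of the preceding original group, which gives $k\le\beta+q$. Together with $V\le\beta$, this proves the guarantee. Step 3 is polynomial because $g$ is bounded.

For the inverse problems, assume that $w$ is sorted. The bin count depends only on the multiset of sizes, and sorting $w'$ does not increase $\|w-w'\|_1$. We may therefore look for a sorted $w'$.

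Enumerate the value $V\in\{1,\dots,n\}$ of $w'$. This fixes $q$, $g$ and the positions of the leaders. Let $t\in\mathbb Z^g$ be their sizes. The number $k$ depends only on which vectors $x\in\{0,\dots,q\}^g$ satisfy $x\cdot t\le B$. The hyperplanes $x\cdot t=B+\frac12$ cut $\mathbb R^g$ into polynomially many regions. These can be listed in polynomial time by adding the hyperplanes one at a time. The bin count is constant on each region.

For each region with an admissible bin count, minimize $\|w-w'\|_1$ subject to
$$B\ge w'_1\ge\dots\ge w'_n\ge1,\qquad (V-1)B+1\le\sum_iw'_i\le VB$$
and to the inequalities $x\cdot t\le B$ or $x\cdot t\ge B+1$ of the region. Require integrality of the leaders only. This is a mixed integer program with a fixed number of integer variables, so it is polynomially solvable (Lenstra, 1983).

It remains to make the other sizes integral. Fix the leaders. Require each other size only to lie between the preceding and the following leader, or between the last leader and 1. This preserves the order statistics used by $A_h$. Now move each $w_i$ to the nearest point of its interval, and then bring the sum into its prescribed range at cost one per unit. This solves the relaxed problem, and it does so in integers. The best solution over all $V$ and all regions is optimal. ∎

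## 4. IBPN AGAINST AN ALGORITHM WITH LOGARITHMIC ERROR

### 4.1 An Integer Rounding Property

The *profile* of a size vector $w$ is the function
$$N_w(x)=|\{i:w_i\ge x\}|,\qquad x=1,\dots,B.$$
Changing one size by one unit changes a single value of the profile by one. We always have $N_w(1)=n$, so only the values on $X=\{2,\dots,B\}$ can change.

Put $b=\lceil\log_2B\rceil$ and
$$f(t)=\sum_{j=0}^{b-1}\min\{t,2^j\}.$$
Then $f(0)=0$ and $f(1)=b$. The property that we need is
$$f(t+1)-f(t)\le\frac{f(t)}t-1\qquad(1\le t<2^b).\tag{2}$$
To see it, let $2^i\le t<2^{i+1}$. The left side equals $b-1-i$, while $f(t)=2^{i+1}-1+(b-1-i)t\ge(b-i)t$.

For a real function $d$ on $X$, write $d(T)=\sum_{x\in T}d(x)$ and define
$$\Phi(d)=\max_{T\subseteq X}\big(d(T)-f(|T|)\big).$$
The empty set shows that $\Phi(d)\ge0$. We will take $d=N_w-y$, where $y(x)$ is a fractional supply of places for items of size at least $x$. The condition $\Phi(N_w-y)=0$ then tolerates a limited shortage.

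**Proposition 3:** *Let $y$ be nonnegative and nonincreasing on $X$, and let $w$ be a size vector. Then*
$$\min\{\|w-u\|_1: u\text{ is a size vector and }\Phi(N_u-y)=0\}=\lceil\Phi(N_w-y)\rceil .$$
*Suppose that this value is given, together with a partition of $X$ into polynomially many intervals on which $y$ and $N_w$ are constant. Then a minimizer can be found in polynomial time.*

**Proof:** A unit change of one size changes $\Phi$ by at most one, which gives the lower bound.

For the upper bound, start with $u=w$. Suppose that $d=N_u-y$ has $\Phi(d)>0$, and let $x$ be the largest point of $X$ at which $d$ is maximal. Some item has size exactly $x$. If $x=B$, this follows from $N_u(B)\ge d(B)>0$. If $x<B$, then $d(x)>d(x+1)$ gives
$$N_u(x)-N_u(x+1)>y(x)-y(x+1)\ge0 .$$
Reduce this item by one unit. Its size stays positive, and the only effect on $d$ is to lower $d(x)$ by one.

We claim that the new value of $\Phi$ is at most $\max\{\Phi(d)-1,0\}$. Every set containing $x$ loses one. Consider a set $T\not\ni x$ with $t=|T|$ and $d(T)-f(t)>0$. Then $d(x)\ge d(T)/t>f(t)/t$, and (2) yields
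$$\Phi(d)\ge d(T)+d(x)-f(t+1)>d(T)-f(t)+1 .$$
So the value of $T$ was already below $\Phi(d)-1$. This proves the claim. After $\lceil\Phi(N_w-y)\rceil$ steps, we reach $\Phi=0$.

The steps can be carried out in batches. When $d$ is constant on each of the given intervals, the chosen $x$ is the right end of one of them. The next steps run through this interval from right to left, and they can all be applied to the same item. Afterwards $d$ is again constant on each interval. Every batch except possibly the last lowers $N_u$ by one on a whole interval, so each interval is treated at most $n$ times. ∎

### 4.2 A Relaxation That Can Be Solved Exactly

We next specify the admissible supplies $y$. They must not depend on $w$, since one algorithm has to serve all inputs.

Let $\nu(r)$ be the number of ones in the binary expansion of $r$, so that $\nu(r)\le b$ for $0\le r\le B$. Put $\varepsilon=1/(2nb)$. A *pattern* is an integer sequence $C=(s_1,r_1,\dots,s_l,r_l)$, with $1\le l\le n$, such that
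$$s_j\ge1,\qquad r_j\ge0,\qquad s_j+r_j\le r_{j-1}\qquad(r_0=B).$$
It describes a bin with *slots* of sizes $s_1,\dots,s_l$, and $r_j$ is a lower estimate of the room left after the first $j$ slots. Define
$$N_C(x)=|\{j:s_j\ge x\}|,\qquad \operatorname{cost}(C)=1+\varepsilon\sum_{j=1}^l\big(\nu(s_j)+\nu(r_j)\big)\in[1,2].$$

For an integer $k$, let $Y_k$ be the set of functions $y=\sum_Cz_CN_C$ with
$$z\ge0,\qquad \sum_Cz_C\operatorname{cost}(C)\le k,\qquad y(1)\ge n .$$
These functions are nonnegative and nonincreasing, and $Y_k$ is compact. Put
$$D_k(w)=\min_{y\in Y_k}\Phi(N_w-y),$$
with $D_k(w)=\infty$ if $Y_k$ is empty.

**Proposition 4:** *The value $D_k(w)$ can be computed exactly in polynomial time. If it is finite, one also obtains a minimizer $y$ and a partition of $X$ into polynomially many intervals on which $y$ and $N_w$ are constant.*

**Proof:** For a positive integer $r$, let $h(r)$ be the largest power of two dividing $r$. Note that $\nu(r-h(r))=\nu(r)-1$.

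*Step 1: polynomially many slot sizes suffice.* Let $W=\{1,B,w_1,\dots,w_n\}$. Let $S$ be the set of all $s\in\{1,\dots,B\}$ within distance $2h(s)/\varepsilon$ of $W$. Then $W\subseteq S$. For each point of $W$ and each value of $h(s)$ there are at most $4/\varepsilon+1$ choices of $s$. Hence $|S|=O(n^2b^2)$, and $S$ can be listed in polynomial time.

Suppose that $Y_k$ is nonempty. Among the weights $z$ that attain $D_k(w)$, choose one of least total cost. We show that it uses only slots in $S$.

Assume that a pattern $C$ with $z_C>0$ has a slot $s\notin S$. Put $h=h(s)$ and $s'=s-h$. Let $s^+$ be the least element of $W$ above $s$, and let $I=\{s'+1,\dots,s^+\}$. Since $s$ is farther than $2h/\varepsilon$ from $W$, we have $s'>1$, the profile $N_w$ is constant on $I$, and
$$\theta:=h/|I|<\varepsilon/2 .$$
Transfer the weight $z_C$ to the pattern in which this slot is replaced by $s'$. This saves $\varepsilon z_C$. Then add weight $\theta z_C$ to the pattern $(s^+,0)$, which costs at most $2\theta z_C<\varepsilon z_C$.

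Let $\tilde y$ be the new supply. Outside $I$ we have $\tilde y\ge y$, so $\tilde y\in Y_k$. On $I$ we have
$$y=y_0+z_C\mathbf 1_{\{x\le s\}},\qquad \tilde y=y_0+\theta z_C,$$
where $y_0$ is nonincreasing. Given $T\subseteq X$, form $T'$ by replacing $T\cap I$ with the last $t=|T\cap I|$ points of $I$. At most $\theta t$ of these points are less than or equal to $s$. Hence $\tilde y(T)\ge y(T')$, while $N_w(T)=N_w(T')$ and $|T|=|T'|$. It follows that $\Phi(N_w-\tilde y)\le\Phi(N_w-y)$. The total cost has strictly decreased, a contradiction.

*Step 2: a linear program with polynomially many rows.* Write $S=\{\sigma_1<\dots<\sigma_m\}$, and put $I_a=\{\sigma_{a-1}+1,\dots,\sigma_a\}$ for $2\le a\le m$. These intervals partition $X$. From now on all patterns have their slots in $S$, so $N_w$ and every $N_C$ are constant on each $I_a$.

Consider a network with sources $j=0,\dots,b-1$ of supply $2^j$ and sinks $x\in X$ of demand $\max\{d(x),0\}$. Join each source to each sink by an arc of capacity one. A set $T$ of sinks can receive at most $f(|T|)$ units. By the max-flow min-cut theorem, the least total unmet demand is exactly $\Phi(d)$.

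If $d$ is constant on each $I_a$, averaging shows that the flow can be taken constant there too. Thus $D_k(w)$ is the minimum of $\sum_{a\ge2}|I_a|e_a$ subject to
$$\begin{aligned}
&\sum_Cz_CN_C(\sigma_a)+\sum_jg_{aj}+e_a\ge N_w(\sigma_a)&&(2\le a\le m),\\
&\sum_Cz_CN_C(\sigma_1)\ge n,\qquad\sum_Cz_C\operatorname{cost}(C)\le k,\\
&\sum_{a\ge2}|I_a|g_{aj}\le2^j&&(0\le j<b),\\
&0\le g_{aj}\le1,\qquad e_a\ge0,\qquad z_C\ge0 .
\end{aligned}$$

We apply the following theorem to the dual program (Grötschel *et al.*, 1988, Theorem 6.4.9 and Lemma 6.5.15). Suppose that a linear program has polynomially many variables, constraints of polynomial encoding length, and a polynomial-time separation algorithm. Then it can be solved in polynomial time, and if it has an optimum, an optimal solution of its dual with polynomial support can be found as well.

Our dual is feasible, and it is unbounded exactly when $Y_k$ is empty. Apart from polynomially many explicit constraints, it requires
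$$\sum_{j=1}^lF(s_j)\le\mu\operatorname{cost}(C)\qquad\text{for every pattern }C.\tag{3}$$
Here $\mu\ge0$ is the multiplier of the cost row, and $F(s)\ge0$ is the sum of the multipliers of the covering rows with $\sigma_a\le s$.

*Step 3: separation of (3).* First test the patterns $(s,0)$, $s\in S$. If none is violated, then $F(s)\le2\mu$ for all $s\in S$. If $\mu=0$, all constraints (3) then hold. Otherwise, scale so that $\mu=1$.

For $0\le r\le B$, define $G_0(r)=0$ and
$$G_{j+1}(r)=\max\Big\{0,\ \max_{s\in S,\ 0\le r'\le r-s}\big(F(s)-\varepsilon\nu(s)-\varepsilon\nu(r')+G_j(r')\big)\Big\}.$$
Some constraint (3) is violated if and only if $G_n(B)>1$, and tracing back the recursion gives a violated pattern. For $j\le n$, the function $G_j$ is nondecreasing and takes values in $[0,2n]$.

Let $Q_j$ consist of 0 and all $r'\in\{1,\dots,B\}$ with
$$G_j(r')-G_j(r'-h(r'))>\varepsilon .$$
The inner maximum can be restricted to $r'\in Q_j$. Indeed, any other $r'$ can be replaced by $r'-h(r')$, which saves $\varepsilon$ and loses at most $\varepsilon$.

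For a fixed value $h$ of $h(r')$, the intervals $(r'-h,r']$ are disjoint. Therefore
$$|Q_j|\le1+(b+1)\,2n/\varepsilon .$$
Given $G_j$ and $Q_j$, we can thus compute $G_{j+1}$ as a step function whose jumps lie among the polynomially many points $s+r'$, with $s\in S$ and $r'\in Q_j$.

Every nonzero $r'\in Q_{j+1}$ has a jump point $t$ in $(r'-h(r'),r']$. Hence $r'=h\lceil t/h\rceil$ for a power of two $h\le B$. Testing these candidates gives $Q_{j+1}$. Starting from $Q_0=\{0\}$, we obtain $G_n(B)$ in polynomial time. ∎

### 4.3 The Algorithm and Its Inverse Problem

Let $\mathrm{LP}(w)$ be the value of the Gilmore–Gomory relaxation. This program has one row for each distinct size and one variable for each multiset of sizes that fits into a bin. We use two known results.

- A solution of value at most $\mathrm{LP}(w)+1$, with at most one positive variable per row, can be found in polynomial time (Karmarkar and Karp, 1982).
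- A packing into $\mathrm{LP}(w)+O(\log(\mathrm{LP}(w)+2))$ bins can be found in expected polynomial time (Hoberg and Rothvoss, 2017).

Take the integer parts of the first solution and apply the second result to the remaining items. Their fractional optimum is at most the sum of the fractional parts, hence at most $B$. This gives a packing into at most $\mathrm{LP}(w)+\gamma b$ bins, for an absolute integer constant $\gamma$.

Let $\kappa(w)$ be the least integer $k$ with $D_k(w)=0$. We claim that
$$\mathrm{LP}(w)-b\le\kappa(w)\le\beta(w)+1.\tag{4}$$

For the upper bound, turn each bin of an optimal packing into a pattern, with $r_j$ the exact remaining room. These patterns supply $y=N_w$, and their total cost is at most $\beta(w)+2nb\varepsilon=\beta(w)+1$.

For the lower bound, suppose that $\Phi(N_w-y)=0$ with $y\in Y_k$. The singletons $T=\{x\}$ give $N_w(x)\le y(x)+b$ on $X$, and $N_w(1)\le y(1)$ by the definition of $Y_k$. Add $b$ bins, each with one slot of size $B$. For every $x$, the slots of size at least $x$ now have total weight at least $N_w(x)$. The items can therefore be assigned fractionally, largest first, to slots that are large enough. The total weight of the bins is at most $k+b$, so $\mathrm{LP}(w)\le k+b$.

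The algorithm $A^*$ proceeds as follows.

1. Compute $\kappa(w)$ by evaluating $D_k(w)$ for $k=1,\dots,n+1$.
2. Pack the items into at most $\mathrm{LP}(w)+\gamma b$ bins. By (4), this is at most $\kappa(w)+(\gamma+1)b$.
3. Move items to new bins until the number of nonempty bins is exactly
$$\lambda_{A^*}(w)=\min\{n,\ \kappa(w)+(\gamma+1)b\}.$$

Only Step 2 is randomized, and the bin count does not depend on its random choices.

**Proposition 5:** *The algorithm $A^*$ runs in expected polynomial time and satisfies $\lambda_{A^*}(w)\le\beta(w)+O(\log B)$. The problem $\mathrm{IBPN}_{A^*}$ can be solved exactly in deterministic polynomial time.*

**Proof:** The first sentence follows from Proposition 4 and (4).

Consider an instance $(w,B,K)$ of the inverse problem. If $K\ge n$, then $w'=w$ is optimal. Otherwise put $k=K-(\gamma+1)b$. The sets $Y_k$ grow with $k$, so for every size vector $u$,
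$$\lambda_{A^*}(u)\le K\iff D_k(u)=0\iff\Phi(N_u-y)=0\ \text{ for some }y\in Y_k .$$
If $Y_k$ is empty, the instance is infeasible. If not, recall that $Y_k$ depends only on $n$, $B$ and $k$. Proposition 3 then shows that the minimum perturbation is
$$\min_{y\in Y_k}\lceil\Phi(N_w-y)\rceil=\lceil D_k(w)\rceil .$$
Proposition 4 gives this value and a minimizer $y$, and Proposition 3 turns $y$ into an optimal size vector. ∎

Three variations follow directly.

- Using the Karmarkar–Karp algorithm in place of that of Hoberg and Rothvoss gives a deterministic algorithm with error $O(\log^2B)$ and a polynomially solvable inverse problem.
- The function $\lambda_{A^*}$ is nondecreasing in each size. Its inverse problem under the $L_\infty$-norm is therefore solved by a binary search over $t$, using the sizes $\max\{1,w_i-t\}$.
- One may return the better of the packings of $A^*$ and $A_h$, for fixed $h$. This combines their guarantees, which is useful when $\beta$ is small compared with $\log B$. The problem IBPN against this algorithm remains polynomial, because its feasible set is the union of the two feasible sets.

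## 5. CONCLUSIONS

An exactly solvable inverse problem does not require a crude packing rule. When at most $K$ bins are prescribed, it is compatible with an additive error of $O(\log B)$. When exactly $K$ bins are prescribed, any fixed positive relative error is attainable asymptotically, but an error of $O(\mathrm{OPT}^{1-\delta})$ is not, unless P = NP.

Two questions remain open. The first is whether $\log B$ in Proposition 5 can be replaced by a polylogarithmic function of $\mathrm{OPT}$ for arbitrarily large capacities. The second is whether Proposition 5 has an analogue for the $L_2$-norm. Proposition 3 relies on all unit reductions having the same cost, and this fails for that norm.
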